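\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\renewcommand{\O}{\mathcal O}

\title{Lower Bounds for Every Averaging Rule of Optimistic Matrix
Multiplicative Weights in Quantum Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform average of optimistic matrix multiplicative weights updates
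(OMMWU) solves a zero-sum game with $d$ qubits per player to accuracy
$\varepsilon$ in $\O(d/\varepsilon)$ iterations. Su, Vlatakis-Gkaragkounis,
and Xiong matched the dependence on $\varepsilon$ for the uniform average that
retains the initial state, and gave a game with last-iterate duality gap
$\Theta(1/t^2)$. We show that no other average is faster in the worst case,
and that the usual alternatives need not converge at all.
First, for each $d$ we give one game in which \emph{every} convex combination
of the iterates up to time $T$ has gap at least
$\frac1{620}\min\{1,(1+d/\eta)/T\}$, for every step size $\eta$ and every $T$.
This matches the upper bound in $d$, $\eta$, and $T$.
Second, for each $a\in(0,1)$ we construct a fixed finite-dimensional game in
which every convex combination of the iterates in $[aT,T]$ has gap bounded
away from zero, uniformly in $T$.
Finally, we find the worst-case rate of every scale-invariant averaging rule.
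If its weight profile is nonincreasing, the rate is the weight of the first
iterate. Otherwise, as for linear averaging, the gap stays bounded away from
zero on some fixed game.
\end{abstract}

\section{Introduction}

In a quantum zero-sum game, two players choose density matrices, and one pays
the other the expected value of a joint observable. A learning algorithm for
such a game has two parts: an update rule, which produces a trajectory, and an
output rule, which turns the trajectory into an answer. Regret bounds certify
the uniform average. Since early iterates tend to be poor, it is common to
discard them, to give later iterates more weight, or to return the last one.
This paper determines what such choices can guarantee on a fixed game.

\subsection{Prior works and a motivating question}

With $d$ qubits per player, the method of Jain and Watrous~\cite{JW09} takes
$\O(d/\varepsilon^2)$ iterations. Building on mirror-prox~\cite{Nem04} and
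optimistic mirror descent~\cite{RS13}, Vasconcelos et al.~\cite{VVM25}
introduced optimistic matrix mirror-prox (OMMP). Its entropic instance, OMMWU,
takes $\O(d/\varepsilon)$ iterations with uniform averaging. They conjectured
that some game requires $\Omega(1/\varepsilon)$ iterations. Oracle lower
bounds such as~\cite{OX21} do not supply a fixed game, because their instances
depend on the horizon.

The closest work is that of Su, Vlatakis-Gkaragkounis, and
Xiong~\cite{SVX26}. Their Theorem~3.2 gives a game in which the uniform
average of $T$ iterates, including the initial state, has gap at least $1/T$.
This error is due to the initial state alone, and they note that the bound
does not cover other averaging rules. Their Theorem~5.2 gives a game in which
the last iterate of OMMWU has gap $\Theta(1/t^2)$, and distance and relative
entropy $\Theta(1/t)$. Both theorems are consistent with the last iterate, or
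the average of the last $T/2$ iterates, having gap $\O(1/T^2)$ in every fixed
game.

Classical results also favor late iterates. Gao, Kroer, and
Goldfarb~\cite{GKG19} show that the weights $t^k$ preserve the $\O(1/T)$ rate
of mirror-prox when the Bregman divergence is bounded, and they report large
practical gains. Relative entropy is unbounded. Even so, with a small step
size, the last iterate of optimistic multiplicative weights converges in every
finite classical zero-sum game~\cite{Ora26}, and it does so geometrically when
the equilibrium is unique~\cite{WLZL21}. The long delays of Cai et
al.~\cite{CFG24} require a game that depends on the horizon. We therefore ask:
\begin{quote}
\emph{Can some choice of averaging weights beat the $\O(d/\varepsilon)$
guarantee of OMMWU in every fixed quantum game? Which weights guarantee
convergence at all?}
\end{quote}

\subsection{Our contributions}

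All runs start at the maximally mixed states. No game depends on the horizon
or on the accuracy. We write $G$ for the duality gap.

\paragraph{Tightness for every averaging rule.}
For each $d$, Theorem~\ref{thm:hull} gives a game with a unique equilibrium in
which
\[
G(\Psi)\ge\frac1{620}\min\Big\{1,\frac{1+d/\eta}{T}\Big\}
\]
for all $\eta>0$, all $T\ge1$, and all convex combinations $\Psi$ of
$\Psi_0,\dots,\Psi_T$. The weights may be chosen with full knowledge of the
game and may differ between the players. Hence $\O(d/\varepsilon)$ is tight in
both parameters for every averaging rule. For one qubit, the $\Omega(1/T)$
bound holds for OMMP with every steep, unitarily invariant regularizer.

\paragraph{A constant gap once early iterates are discarded.}
For each $a\in(0,1)$ and each bounded range of step sizes,
Theorem~\ref{thm:window} gives a game in which all convex combinations of the
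iterates in $[aT,T]$ have gap bounded away from zero. On this game the last
iterate, the best iterate, and even the best average of a suffix never become
$\varepsilon$-Nash equilibria for small $\varepsilon$. For $\eta\le1/3$, the
uniform average of the same run has gap $\O(1/T)$.

\paragraph{The worst-case rate of every weight profile.}
Suppose that the weights describe a probability distribution $\mu$ of the
relative time $t/T\in(0,1]$. Theorem~\ref{thm:profile} shows that the
worst-case order of the gap on a fixed game is
\[
\mu\big((0,1/T]\big)\quad\text{if $\mu$ has a nonincreasing density,}
\qquad\qquad 1\quad\text{otherwise.}
\]
In particular, for every $k>0$ the weights $t^k$ fail on some fixed game.
By~\cite{Ora26}, no finite classical game has this behavior at small step
sizes.

\subsection{Our techniques}

\paragraph{A qubit can retain relative entropy.}
Consider the score matrix
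$\left(\begin{smallmatrix}0&b\\b&-R\end{smallmatrix}\right)$ with
$R\gg b\gg1$. Its normalized exponential is within $\O(b/R)$ of the first
basis state. The relative entropy from that state is nevertheless about
$b^2/R$, which need not be small. We call this quantity the \emph{energy}. In
our first game, a shifted version of the energy is exactly nondecreasing under
the optimistic updates. This bounds one \emph{linear} function of every
iterate from below, so the bound survives arbitrary averaging.

\paragraph{Passing the energy around a cycle gives a clock.}
In a direct sum of qubits, the state concentrates on the block of largest
energy. We couple the blocks so that each one charges its successor. The state
then cycles forever, and each stage is longer than the previous one by a nearly
constant factor. The active block thus records $\log t$ modulo a period.

\paragraph{Unplayed actions read the clock.}
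We add actions whose payoffs are prescribed functions of the clock. Their
cumulative payoffs decrease linearly, so OMMWU almost never plays them and the
clock keeps running. At each large horizon, however, one of them is profitable
against an average that favors later iterates over earlier ones.

\subsection{Attribution and AI disclosure}

The one-qubit game in Section~\ref{sec:hull} was introduced
in~\cite[Section~4.4]{SVX26} to study optimistic gradient descent--ascent
(OGDA), following~\cite[Theorem~9]{WLZL21}. Our way of loading an initial
score extends the observation in~\cite[Section~5]{SVX26} that a dominated
action leaves a permanent term in the score. The unplayed actions exploit the
long memory identified in~\cite{CFG24}. Pauwels~\cite{Pau23} showed that,
outside polytopes, a Bregman divergence need not vanish along a convergent
sequence. Energy arguments for learning in zero-sum games appear
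in~\cite{MPP18,LBP26}. Cycles with geometrically growing stages go back to
Shapley's general-sum example for fictitious play~\cite{Sha64}, and passing to
a differential inclusion is standard~\cite{BHS05}. This paper was written by
an AI model. No argument relies on numerical experiments.

\section{Preliminaries and Notations}

\subsection{Games, equilibria, and error measures}

Each player chooses a density matrix on $\mathbb C^{2^d}$. We write
$\ev M_\rho=\Tr[M\rho]$, $\Lambda(H)=e^H/\Tr[e^H]$, and
$S(\rho\|\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$. For pairs of states,
relative entropies and squared Frobenius distances add. On a qubit, $X$ and
$Z$ are Pauli matrices, $P=(I+Z)/2$, and $Q=(I-Z)/2$.

A game is a Hermitian $U$ with $\norm U_{\rm op}\le1$. Alice minimizes and Bob
maximizes
\[
f(\alpha,\beta)=\Tr[U(\alpha\otimes\beta)]
=\Tr[\alpha A(\beta)]=\Tr[\beta B(\alpha)].
\]
For $\Psi=(\alpha,\beta)$, let $F(\Psi)=(A(\beta),-B(\alpha))$ and
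$G(\Psi)=\max_{\beta'}f(\alpha,\beta')-\min_{\alpha'}f(\alpha',\beta)$.
The pair is an $\varepsilon$-Nash equilibrium if $G(\Psi)\le\varepsilon$.

For Hermitian $M,M'$, define the linear map
\[
(M\wedge M')(\rho)=\ev{M'}_\rho M-\ev M_\rho M'.
\]
It is the map $B$ of the observable $M'\otimes M-M\otimes M'$. We specify our
games by writing $B$ as a real linear combination of such maps. These games
are \emph{symmetric}: $A=-B$ and $\Tr[\rho B(\rho)]=0$. Hence
\begin{equation}
G(\alpha,\beta)=\lambda_{\max}(B(\alpha))+\lambda_{\max}(B(\beta)),
\label{eq:gap}
\end{equation}
and both terms are nonnegative.

\subsection{Optimistic updates}

Both $\Psi_0$ and $\widehat\Psi_0$ are the pair of maximally mixed states.
For a regularizer $\varphi$ with Bregman divergence $D_\varphi$, OMMP sets
\begin{align*}
\Psi_{t+1}&=\operatorname*{arg\,min}_{\Psi}
\big\{\eta\ev{F(\Psi_t),\Psi}+D_\varphi(\Psi,\widehat\Psi_t)\big\},\\
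\widehat\Psi_{t+1}&=\operatorname*{arg\,min}_{\Psi}
\big\{\eta\ev{F(\Psi_{t+1}),\Psi}+D_\varphi(\Psi,\widehat\Psi_t)\big\}.
\end{align*}
We call $\varphi(\alpha,\beta)=\varphi_0(\alpha)+\varphi_0(\beta)$
\emph{steep and spectral} if $\varphi_0$ is closed, convex, and unitarily
invariant, is strictly convex and differentiable on the positive definite
states, and has a gradient (within the trace-one hyperplane) whose norm tends
to infinity at the boundary. Examples are $\Tr[\rho\log\rho]$, which gives
OMMWU, $-\Tr[\rho^q]$ for $0<q<1$, and $-\log\det\rho$.

For such regularizers the minimizers are positive definite, so the optimality
conditions are equalities and telescope. In a symmetric game we obtain
$\Psi_t=(\alpha_t,\beta_t)=(\rho_t,\rho_t)$, where for $t\ge1$ the gradient
$\nabla\varphi_0(\rho_t)$ equals, up to a multiple of $I$, the \emph{score}
\begin{equation}
\eta\sum_{s=1}^{t-1}B(\rho_s)+\eta B(\rho_{t-1})
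=\eta\sum_{s=0}^{t-1}B(\rho_s)+\eta\big(B(\rho_{t-1})-B(\rho_0)\big).
\label{eq:score}
\end{equation}
For OMMWU, $\rho_t$ is the image of its score under $\Lambda$.

\subsection{Averaging rules}

The outputs that can be formed from the iterates between times $s$ and $T$ are
\[
\CC(s,T)=\conv\{\alpha_t:s\le t\le T\}\times\conv\{\beta_t:s\le t\le T\}.
\]
A \emph{profile} is a probability measure $\mu$ on $(0,1]$. Probability
weights $(w_{T,t})_{t=0}^T$ \emph{have profile $\mu$} if the measure with mass
$w_{T,t}$ at $t/T$ converges weakly to $\mu$ as $T\to\infty$. An example is
given by the weights of
\[
\Psi^\mu_T=\sum_{t=1}^T\mu\big((\tfrac{t-1}T,\tfrac tT]\big)\Psi_t.
\]
Weights proportional to $t^k$ have the profile $(k+1)x^k\,dx$, and a suffix
average has a uniform profile on some $[a,1]$. The last iterate and
exponential moving averages have the point mass at $1$.

The following upper bound is the standard analysis of~\cite{RS13,VVM25}. We
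include it for comparison.

\begin{proposition}\label{prop:upper}
In every game, OMMWU with $\eta\le1/3$ satisfies
$G(\sum_{t=1}^Tw_t\Psi_t)\le(2d\log2)\,w_1/\eta$ for all probability weights
$w_1\ge\dots\ge w_T$.
\end{proposition}

\begin{proof}
In the norm $\norm{(H,K)}^2=\norm H_1^2+\norm K_1^2$, the map $F$ is
$1$-Lipschitz into the dual space, and Pinsker's inequality gives
$S(\Psi\|\Psi')\ge\norm{\Psi-\Psi'}^2/2$. Put
$p_t=\norm{\Psi_t-\widehat\Psi_t}$ and
$q_t=\norm{\Psi_t-\widehat\Psi_{t-1}}$. Adding the three-point identities of
the two updates gives, for every $\Psi$,
\[
\eta\ev{F(\Psi_t),\Psi_t-\Psi}\le
S(\Psi\|\widehat\Psi_{t-1})-S(\Psi\|\widehat\Psi_t)
+\eta(q_t+p_{t-1})p_t-\tfrac12(p_t^2+q_t^2).
\]
Since $p_0=0$ and $\eta\le1/3$, the last two terms have a nonpositive sum over
$1\le t\le k$. Thus $\overline\Psi_k=\frac1k\sum_{t=1}^k\Psi_t$ satisfies
$kG(\overline\Psi_k)\le(2d\log2)/\eta$. With $w_{T+1}=0$, we have
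$\sum_tw_t\Psi_t=\sum_kk(w_k-w_{k+1})\overline\Psi_k$. Convexity of $G$
completes the proof.
\end{proof}

\section{A Tight Lower Bound for Every Average}\label{sec:hull}

We first show that the entire convex hull of a trajectory can stay at gap
$\Omega(d/(\eta T))$.

\subsection{Game construction}

Let $X^{(i)}$ and $Q^{(i)}$ act on the $i$th of $d$ qubits, and set
\begin{equation}
B=\frac1{2d}\sum_{i=1}^dX^{(i)}\wedge Q^{(i)}.
\label{eq:hull-game}
\end{equation}
The corresponding observable has norm at most one. For a state $\rho$, write
$x^{(i)}=\ev{X^{(i)}}_\rho$ and $a^{(i)}=1-\ev{Z^{(i)}}_\rho$. Then
\begin{equation}
B(\rho)=\frac1{4d}\sum_{i=1}^d
\big(a^{(i)}X^{(i)}+x^{(i)}Z^{(i)}-x^{(i)}I\big).
\label{eq:hull-gradient}
\end{equation}

\begin{lemma}\label{lem:hull-gap}
Every state satisfies
$\lambda_{\max}(B(\rho))\ge\frac1{8\sqrt2\,d}\sum_i(a^{(i)})^{3/2}$.
The unique Nash equilibrium is $\Psi^*=(P^{\otimes d},P^{\otimes d})$.
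\end{lemma}

\begin{proof}
The summands in~\eqref{eq:hull-gradient} act on different qubits, so their
largest eigenvalues add. Dropping the index, each is $\sqrt{a^2+x^2}-x\ge0$.
Feasibility gives $a^2+x^2\le2a$, so for $a>0$,
\[
\sqrt{a^2+x^2}-x=\frac{a^2}{\sqrt{a^2+x^2}+x}\ge\frac{a^{3/2}}{2\sqrt2}.
\]
By~\eqref{eq:gap}, every one-qubit marginal of an equilibrium strategy is
therefore $P$. Conversely, $B(P^{\otimes d})=0$.
\end{proof}

\subsection{Lower bound for the convex hull}

The next lemma uses only the direction of each Bloch vector. This is why it
applies to every step size and every steep spectral regularizer.

\begin{lemma}[Slow rotation]\label{lem:rotation}
Let $(x_t,z_t)_{t\ge1}$ lie in the unit disk, with $x_1\ge0$ and $z_1=0$, and
put $a_t=1-z_t$. Suppose that, for $t\ge1$, the vector $(x_{t+1},z_{t+1})$ is
a positive multiple of
\begin{equation}
\Big(a_t+\sum_{s=1}^ta_s,\ \ x_t+\sum_{s=1}^tx_s\Big).
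\label{eq:direction}
\end{equation}
Let $n\ge2$ be an integer such that $a_t\ge1/2$ for $t<n$. For $t\ge n$, the
angle $\theta_t$ between $(x_t,z_t)$ and $(0,1)$ satisfies
\[
a_t\ge1-\cos\theta_t\ge\Big(\frac n{108\,t}\Big)^{2/3}.
\]
\end{lemma}

\begin{proof}
By induction, $x_t,z_t,a_t\in[0,1]$. Define
\[
p_t=\sum_{s=1}^ta_s,\quad q_t=1+\sum_{s=1}^tx_s,\quad
N_t=\sqrt{p_t^2+q_t^2},\quad e_t=N_t-q_t,\quad v_t=\frac{N_t}{e_t}.
\]
Note that $p_t,q_t\ge1$. The added $1$ in $q_t$ absorbs the optimistic term.

\paragraph{Step 1: The energy $e_t$ is nondecreasing.}
The vector~\eqref{eq:direction} has first coordinate in $[p_t,2p_t]$ and
second coordinate in $[q_t-1,q_t]$. Thus $\theta_{t+1}\in(0,\pi/2]$ is at
least the angle between $(p_t,q_t)$ and $(0,1)$. Since
$x_{t+1}\le\sin\theta_{t+1}$ and $z_{t+1}\le\cos\theta_{t+1}$,
\begin{equation}
a_{t+1}\ge1-\cos\theta_{t+1}\ge\frac1{v_t},\qquad
a_{t+1}\ge x_{t+1}\tan\frac{\theta_{t+1}}2\ge x_{t+1}\frac{e_t}{p_t}.
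\label{eq:angle}
\end{equation}
Convexity of $(p,q)\mapsto\sqrt{p^2+q^2}-q$ now gives
\[
e_{t+1}-e_t\ge\frac{p_ta_{t+1}-e_tx_{t+1}}{N_t}\ge0.
\]
This function increases in $p\ge0$ and decreases in $q$. As $p_{n-1}\ge n/2$
and $q_{n-1}\le n$, we obtain
\begin{equation}
e_t\ge\frac{\sqrt5-2}2\,n\ge\frac n9\quad(t\ge n-1),\qquad
v_{n-1}=1+\frac{q_{n-1}}{e_{n-1}}\le10.
\label{eq:energy-lower}
\end{equation}

\paragraph{Step 2: Bound the growth of $v_t$.}
Step~1 gives $v_{t+1}\le v_t+x_{t+1}/e_t\le2v_t$. Since $p_t\ge1$, the norm
of~\eqref{eq:direction} is at least $\max\{1,N_t-1\}\ge N_t/2$. Also
$p_t^2=e_t(N_t+q_t)\le2e_tN_t$. Hence
$x_{t+1}\le4p_t/N_t\le4\sqrt{2/v_t}$, and for $t\ge n-1$,
\[
v_{t+1}^{3/2}\le v_t^{3/2}+\frac32\sqrt{2v_t}\,\frac{x_{t+1}}{e_t}
\le v_t^{3/2}+\frac{12}{e_t}\le v_t^{3/2}+\frac{108}n.
\]
Since $10^{3/2}<108$, this yields $v_t^{3/2}\le108(t+1)/n$ for $t\ge n-1$.
Substituting into~\eqref{eq:angle} proves the lemma.
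\end{proof}

\begin{theorem}[Lower bound for every average]\label{thm:hull}
Consider the game~\eqref{eq:hull-game}. For every $\eta>0$, $T\ge1$, and
$\Psi\in\CC(0,T)$, OMMWU satisfies
\[
G(\Psi)\ge\frac1{620}\min\Big\{1,\frac{1+d/\eta}T\Big\}.
\]
If $d=1$, OMMP with any steep spectral regularizer and any $\eta>0$ satisfies
$G(\Psi)\ge1/(620\,T)$ on $\CC(0,T)$.
\end{theorem}

\begin{proof}
Let $d=1$ first. In Bloch coordinates, $\varphi_0$ is radial and strictly
convex, so its gradient at a nonzero vector is a positive multiple of that
vector. By~\eqref{eq:score} and~\eqref{eq:hull-gradient}, the coordinates
$(x_t,z_t)=(\ev X_{\rho_t},\ev Z_{\rho_t})$ satisfy the hypotheses of
Lemma~\ref{lem:rotation} with $n=2$.

For OMMWU and general $d$, induction shows that the score is a sum of
identical one-qubit terms. Thus $\rho_t$ is the $d$th tensor power of the
one-qubit iterate with step size $\eta/d$. A one-qubit score $h_1X+h_2Z$
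produces the Bloch vector $\tanh(|h|)h/|h|$, so $z_t\le h_2\le\eta t/(4d)$.
We may therefore take
\begin{equation}
n=\max\{2,\lfloor2d/\eta\rfloor+1\}\ge\max\{2,2d/\eta\}\ge1+d/\eta.
\label{eq:n}
\end{equation}

In both cases, Lemma~\ref{lem:rotation} and $a_0=1$ give
$a_t^{3/2}\ge\min\{1,n/T\}/108$ for $0\le t\le T$. Each $a^{(i)}$ is linear in
the state, so the same bound holds for every convex combination.
Lemma~\ref{lem:hull-gap} and~\eqref{eq:gap} yield
$G(\Psi)\ge\min\{1,n/T\}/(432\sqrt2)$, and $432\sqrt2<620$.
\end{proof}

For $\eta\le1/3$ and $\varepsilon<1/620$, every averaging rule thus needs
$d/(620\,\eta\varepsilon)$ iterations on this game. By
Proposition~\ref{prop:upper}, the uniform average needs at most
$\lceil(2d\log2)/(\eta\varepsilon)\rceil$ on any game. The construction also
gives last-iterate lower bounds for all three error measures
of~\cite[Theorem~5.2]{SVX26}, again with one qubit and a unique equilibrium.

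\begin{corollary}[Lower bounds at every iteration]\label{cor:last}
For $d=1$, every $\eta>0$, and every $t\ge1$, OMMWU on~\eqref{eq:hull-game}
satisfies
\[
G(\Psi_t)\ge\frac1{620\,t},\qquad
\dist_F(\Psi_t,\Psi^*)\ge\frac1{4t^{1/3}},\qquad
S(\Psi^*\|\Psi_t)\ge\frac19.
\]
\end{corollary}

\begin{proof}
The gap bound is in Theorem~\ref{thm:hull}. Take $n$ from~\eqref{eq:n}. The
distance equals $|(x_t,z_t)-(0,1)|$. For $t<n$ it is at least $1/2$, and
Jensen's inequality gives $S(P\|\rho_t)\ge-\log\ev P_{\rho_t}\ge\log(4/3)$.
For $t\ge n$ the distance is at least
$\sin\theta_t\ge\sqrt{1-\cos\theta_t}\ge(54t)^{-1/3}$. The score $h$ of
$\rho_t$ is $\eta/4$ times the vector~\eqref{eq:direction} at time $t-1$, so
\eqref{eq:energy-lower} gives
\[
S(P\|\rho_t)=\log(2\cosh|h|)-h_2\ge|h|-h_2\ge\frac\eta4e_{t-1}\ge\frac1{18}.
\qedhere
\]
\end{proof}

\begin{remark}[Scope of the lower bound]
Steepness cannot be dropped for this game, since OGDA has last-iterate gap
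$\Theta(1/t^3)$ on it~\cite[Theorem~4.9]{SVX26}. Unlike the equilibrium
in~\cite[Theorem~5.2]{SVX26}, this equilibrium is not strictly complementary.
\end{remark}

\section{Constant Lower Bounds for Averages that Favor Late Iterates}
\label{sec:clock}

From now on the algorithm is OMMWU. Auxiliary symbols from
Section~\ref{sec:hull} are redefined.

\subsection{Game construction}

Fix $a,\delta\in(0,1)$, a bound $\bar\eta>0$ on the step size, and a
nonnegative $\Gamma\in C_c^1((0,\infty))$ with $|\Gamma'|\le1$. Our aim is
that, for each large $T$, some pure strategy earns roughly a fixed multiple of
$-\Gamma'(t/T)$ against $\rho_t$.

Put $\chi(v)=-\Gamma'(e^v)$. Choose $L\ge1+\log(1/a)$ such that $\Gamma$ is
supported in $[e^{-L},e^L]$. By uniform continuity, we can choose
$r\in(1,1.001]$ and $\zeta\in(0,\delta/16]$ such that, with $h=3\log r$,
\begin{equation}
|\chi(v)-\chi(v')|\le\delta/8\qquad\text{whenever }|v-v'|\le\zeta(2L+2)+3h.
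\label{eq:modulus}
\end{equation}
Let $m>(4L+4)/h$ be an integer large enough for Lemma~\ref{lem:ideal} below.
Block indices are taken modulo $m$. Set
\[
g_j=\sum_{l\equiv j\ (\mathrm{mod}\ m)}\chi(lh).
\]
At most one term is nonzero, so $|g_j|\le1$. Split each player's space as
\[
\mathbb C^{2^d}=(\mathbb C^2)^{\oplus m}\oplus\mathbb C^m\oplus\mathbb C^N,
\qquad N=2^d-3m,\qquad\xi=1/\log N.
\]

\paragraph{The relay.}
Let $I_j,X_j,Q_j$ equal $I,X,Q$ on the $j$th copy of $\mathbb C^2$ and zero
elsewhere. For $y=(b,R)\in\mathbb R^m\times\mathbb R^m$, define
\[
H(y)=\sum_j(b_jX_j-R_jQ_j),\qquad
B_{\rm rel}=\sum_j\Big(X_j+rX_{j+1}+\frac{r^2}3X_{j-1}\Big)\wedge Q_j.
\]
Proposition~\ref{prop:clock} will supply a point $y_0$ and a constant $C_0$
that depend only on $r,\zeta,m$.

\paragraph{The observers and the starting subspace.}
Let $O_k$ be the coordinate projectors of $\mathbb C^m$, which we call
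\emph{observers}, and put $O=\sum_kO_k$. Let $\Pi$ be the projector onto
$\mathbb C^N$. With $M=2+C_0+\log(28m/\delta)$, the game is
\begin{equation}
2B=I\wedge\Pi+\xi\,\big(H(y_0)-MO\big)\wedge\Pi
+\xi^2\Big(B_{\rm rel}+\sum_{k,j}(g_{j-k}-\delta)\,O_k\wedge I_j\Big).
\label{eq:clock-game}
\end{equation}
The number $d$ is chosen last and is large. The observable has norm
$1/2+\O(\xi)\le1$.

\subsection{Why the construction prevents convergence}

The maximally mixed state has almost all its mass on $\Pi$. The first term
of~\eqref{eq:clock-game} removes this mass. Meanwhile, the second term loads
the score $H(y_0)$ into the relay and the score $-M$ into each observer.
Afterward the run is a bounded perturbation of the relay alone, in the
following sense.

A \emph{relay run} from $y_0$ with step $\gamma\in(0,1]$ is a sequence of
states on $(\mathbb C^2)^{\oplus m}$ satisfying
\begin{equation}
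\sigma_t=\Lambda\big(H(y_t)+\Xi_t\big),\qquad
H(y_{t+1})=H(y_t)+\gamma B_{\rm rel}(\sigma_t),
\label{eq:relay}
\end{equation}
where $\Xi_t=\sum_j(c_{j,t}I_j+c'_{j,t}X_j+c''_{j,t}Q_j)$ has all its
coefficients in $[-1,1]$, and $\sum_t\max_j|c_{j,t+1}-c_{j,t}|\le1$.

\paragraph{The limiting dynamics.}
On $(0,\infty)^{2m}$, let $K_j=b_j^2/R_j$ and $\theta_j=b_j/R_j$. Call $j$ a
\emph{leader} if it maximizes the energy $K_j$. We will see that, at large
scales, the state concentrates on the leaders, and that a single leader $j$
has $\ev{X_j}\approx2\theta_j$ and $\ev{Q_j}\approx\theta_j^2$. It then moves
$y$ along the vector field $V_j$ whose nonzero components are
\[
(\dot b_{j-1},\dot b_j,\dot b_{j+1})=\theta_j^2\,(r^2/3,\,1,\,r),\qquad
(\dot R_{j-1},\dot R_j,\dot R_{j+1})=2\theta_j\,(r,\,1,\,r^2/3).
\]
An \emph{ideal trajectory} is a Lipschitz curve in $(0,\infty)^{2m}$ with
$\dot y=\sum_j\pi_jV_j(y)$ almost everywhere, where $\pi$ is a time-dependent
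probability vector supported on the leaders.

\paragraph{The lead passes to the next block.}
We have $dK_k=2\theta_k\,db_k-\theta_k^2\,dR_k$. Hence
$J_{kj}=\nabla K_k\cdot V_j$ vanishes unless $k=j\pm1$, and
\begin{equation}
J_{j+1,j}=-J_{j,j+1}
=\frac{2r}3\theta_j\theta_{j+1}(3\theta_j-r\theta_{j+1}).
\label{eq:skew}
\end{equation}
Suppose that at some time the leaders of an ideal trajectory are exactly $j$
and $j+1$, and that $3\theta_j>r\theta_{j+1}$. Near this time
$\pi_j+\pi_{j+1}=1$, so almost everywhere
\begin{equation}
\frac d{d\tau}(K_{j+1}-K_j)=\pi_jJ_{j+1,j}-\pi_{j+1}J_{j,j+1}=J_{j+1,j}>0.
\label{eq:handover}
\end{equation}
Whatever the weights are, $j+1$ is the only leader immediately afterward.

\paragraph{Each stage reproduces its starting configuration.}
Let $\NN_n(y)=(b_{n+j}/b_n,\,R_{n+j}/R_n)_j$. This map shifts the indices and
divides all energies by $K_n$. Let $\BB\subset(0,\infty)^{2m}$ be the compact
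set defined by $b_0=R_0=1$ and
\begin{equation}
\begin{gathered}
|b_{-1}-2|\le0.01,\qquad0.99\le K_{-1}\le1,\\
2^{-l}\le b_{-l}\le3r^{-l/2},\qquad
\Big|K_{-l}-\frac79\Big|\le\frac19\Big(1-\frac1l\Big)
\qquad(2\le l\le m-1).
\end{gathered}
\label{eq:box}
\end{equation}
Put $\nu=\zeta(\log r)/6$.

\begin{lemma}[One ideal stage]\label{lem:ideal}
Let $m$ be sufficiently large in terms of $r$ and $\zeta$. For each starting
point in $\BB$ there is a time $\tau_*$ up to which the ideal trajectory is
unique, and the following hold.
\begin{enumerate}
\item[(a)] On $[0,\tau_*]$, we have $K_0=1$ and $K_j\le8/9$ for
$j\notin\{-1,0,1\}$. Moreover, $K_1<K_0$ on $[0,\tau_*)$, and every
continuation has $K_1>K_0$ immediately after $\tau_*$.
\item[(b)] $|\log(3\tau_*/7)|<\nu$ and $|\log(b_1(\tau_*)/r)|<\nu$.
\item[(c)] The point $\NN_1(y(\tau_*))$ satisfies~\eqref{eq:box}, and every
inequality other than $K_{-1}\le1$ is strict.
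\end{enumerate}
\end{lemma}

\begin{proof}
Initially the leaders are $0$ and possibly $-1$. If $K_{-1}=1$, then
$3\theta_{-1}=3/b_{-1}>r=r\theta_0$, so~\eqref{eq:handover} applies. In either
case $0$ is the only leader at small positive times. While this holds,
$\dot y=V_0(y)$. Mark initial values by a superscript $\circ$ and put
$s=(1+3\tau)^{1/3}-1$. The solution is
\begin{align*}
b_0&=1+s,&R_0&=(1+s)^2,\\
b_{-1}&=b_{-1}^\circ+r^2s/3,&R_{-1}&=R_{-1}^\circ+r(s^2+2s),\\
b_1&=b_1^\circ+rs,&R_1&=R_1^\circ+r^2(s^2+2s)/3,
\end{align*}
and the other blocks do not move. Thus $K_0=1$. For $s>0$,
\[
R_{-1}-b_{-1}^2\ge\big(2r-\tfrac23r^2b_{-1}^\circ\big)s
+\big(r-\tfrac19r^4\big)s^2>0,
\]
so $K_{-1}<1$. For the next block,
\[
b_1^2-R_1=\tfrac23r^2(s^2-s)+2rb_1^\circ s-\big(R_1^\circ-(b_1^\circ)^2\big).
\]
By~\eqref{eq:box} with $l=m-1$, we have $b_1^\circ\le3r^{-(m-1)/2}$ and
$0<R_1^\circ-(b_1^\circ)^2\le(b_1^\circ)^2/2$. This quadratic in $s$ therefore
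has a unique positive root $s_*$, and $s_*\to1$ uniformly on $\BB$ as
$m\to\infty$. Let $\tau_*$ be the corresponding time. Then $\tau_*\to7/3$ and
$b_1(\tau_*)\to r$, which gives (b). At $\tau_*$ the leaders are exactly $0$
and $1$, and $3\theta_0-r\theta_1=3/b_0-r/b_1\to1/2$.
Equation~\eqref{eq:handover} gives (a).

For (c), the map $\NN_1$ preserves the energies at $\tau_*$ and divides each
$b_j$ by $b_1(\tau_*)\in(\sqrt r,2)$. The new block $-1$ has energy $1$, and
its $b$-coordinate tends to $2/r\in(1.99,2)$. For large $m$, the new block
$-2$ has $b$-coordinate in $(2.3,2.4)$ and energy
\[
\frac{(b_{-1}^\circ+r^2s_*/3)^2}{R_{-1}^\circ+r(s_*^2+2s_*)}\in(0.75,0.80),
\]
because $b_{-1}^\circ\in[1.99,2.01]$ and $R_{-1}^\circ\in[3.96,4.09]$.
Finally, for $2\le l\le m-2$, the old block $-l$ becomes block $-(l+1)$, and
its bounds in~\eqref{eq:box} imply the bounds for $l+1$ strictly.
\end{proof}

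\subsection{Proof of lower bounds}

We transfer Lemma~\ref{lem:ideal} to relay runs, compute the observers'
payoffs, and then show that OMMWU on~\eqref{eq:clock-game} produces a relay
run.

\subsubsection{The relay keeps logarithmic time}

Call $t$ a \emph{checkpoint for block $n$} if $y_t$ is positive and
$\NN_n(y_t)\in\BB$. Its \emph{scales} are $u=b_n(y_t)$ and
$E=K_n(y_t)=\max_jK_j(y_t)$. Whenever $y_t$ is positive, define
\[
\EE_t=\log\sum_je^{c_{j,t}+K_j(y_t)},\qquad
\pi_{j,t}=e^{c_{j,t}+K_j(y_t)-\EE_t}.
\]

\begin{lemma}[One discrete stage]\label{lem:stage}
There are constants $E_*$ and $C$, depending only on $r,\zeta,m$, with the
following property. In any relay run, let $t$ be a checkpoint for block $n$
with $E\ge E_*$ and $u\ge E^2$. Then the first $t'>t$ with
$K_{n+1}(y_{t'})\ge K_n(y_{t'})$ exists and is a checkpoint for block $n+1$.
If $u',E'$ are its scales, then:
\begin{enumerate}
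\item[(a)] the numbers $u'/(ru)$, $E'/E$, and $3\gamma(t'-t)E^2/(7u^3)$ lie in
$(e^{-\nu},e^\nu)$;
\item[(b)] $\ev{I_{n-1}+I_n+I_{n+1}}_{\sigma_s}\ge1-\zeta$ for $t\le s<t'$;
\item[(c)] $\EE_{t'}\ge\EE_t-CE^2/u
-\sum_{s=t}^{t'-1}\max_j|c_{j,s+1}-c_{j,s}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By cyclic symmetry, take $n=0$. Fix a compact set
$\Omega\subset(0,\infty)^{2m}$ whose interior contains all the curves of
Lemma~\ref{lem:ideal} up to their times $\tau_*$. Put
\[
\tilde y=(b/u,\ ER/u^2),\qquad\vartheta=E/u\le1/E,\qquad
\Delta=\gamma E^2/u^3\le E^{-4}.
\]
Implicit constants in this proof depend only on $r,\zeta,m$, and $E$ is large.

\paragraph{Step 1: Compute the state.}
Suppose that $\tilde y_s\in\Omega$. Then $b_j=\Theta(E/\vartheta)$,
$R_j=\Theta(E/\vartheta^2)$, $K_j=\Theta(E)$, and
$\theta_j=\Theta(\vartheta)$. Apart from $c_{j,s}I_j$, the score in block $j$
is $\left(\begin{smallmatrix}0&b'\\b'&-R'\end{smallmatrix}\right)$, with
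$|b'-b_j|\le1$ and $|R'-R_j|\le1$. Its positive eigenvalue $\lambda$ satisfies
$\lambda(\lambda+R')=b'^2$. Hence $\lambda=\O(E)$ and
\[
\lambda=\frac{b'^2}{R'}-\frac{\lambda^2}{R'}
=K_j+\O(\vartheta)+\O(E\vartheta^2)=K_j+\O(\vartheta).
\]
An eigenvector is $(1,\lambda/b')$, where
$\lambda/b'=\theta_j(1+\O(\vartheta))$. The other eigenvector has relative
weight at most $e^{-R'}=\O(\vartheta^3)$. Therefore, up to factors
$1+\O(\vartheta)$, the expectations of $I_j$, $X_j$, and $Q_j$ in $\sigma_s$
are $\pi_{j,s}$, $2\pi_{j,s}\theta_j$, and $\pi_{j,s}\theta_j^2$. It follows
that
\begin{equation}
y_{s+1}-y_s=\gamma\sum_j\pi_{j,s}V_j(y_s)
+\gamma\big(\O(\vartheta^3),\O(\vartheta^2)\big),
\label{eq:increment}
\end{equation}
where the two errors are in the $b$- and $R$-coordinates. After rescaling,
\begin{equation}
\tilde y_{s+1}-\tilde y_s
=\Delta\Big(\sum_j\pi_{j,s}V_j(\tilde y_s)+\O(\vartheta)\Big),\qquad
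\pi_{j,s}\le e^{2-E(\max_kK_k(\tilde y_s)-K_j(\tilde y_s))}.
\label{eq:euler}
\end{equation}

\paragraph{Step 2: Compare with the ideal stage.}
We claim that, for large $E$, the time $t'$ exists and is a checkpoint, (a)
and (b) hold, and $\tilde y_s\in\Omega$ for $t\le s\le t'$. Otherwise there is
a sequence of counterexamples with $E\to\infty$, and hence
$\Delta,\vartheta\to0$.

In each counterexample, assign the time $(s-t)\Delta$ to step $s$. Interpolate
$\tilde y$ linearly and $\pi$ by a step function, and freeze both at the first
step outside $\Omega$. The curves are uniformly Lipschitz. Along a subsequence
they converge locally uniformly to a curve $\bar y$ with $\bar y(0)\in\BB$,
and the weights converge weak-$*$ in $L^\infty$. Until $\bar y$ leaves the
interior of $\Omega$, we can pass to the limit in the summed form
of~\eqref{eq:euler}. By the bound on $\pi_{j,s}$, the limiting weight of $j$
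vanishes almost everywhere on the open set of times at which $j$ is not a
leader. Thus $\bar y$ is an ideal trajectory on this interval.

By Lemma~\ref{lem:ideal} and the choice of $\Omega$, the interval extends
beyond $\tau_*$. Part (a) of that lemma gives $(t'-t)\Delta\to\tau_*$, so
$\tilde y_{t'}\to\bar y(\tau_*)$. The strict inequalities in parts (b) and (c)
of that lemma therefore hold eventually along the subsequence, and
$E'/E\to1$. The remaining inequality $K_{-1}\le1$ for $\NN_1(y_{t'})$ holds by
the definition of $t'$. Finally, by~\eqref{eq:euler} and Step~1, the blocks
outside $\{-1,0,1\}$ have total weight tending to zero, uniformly on $[t,t']$.
This contradiction proves the claim.

\paragraph{Step 3: Bound the loss of energy.}
The function $\log\sum_je^{c_j+K_j(y)}$ is $1$-Lipschitz in $c$ for the
maximum norm. It is convex in $y$, because each $b_j^2/R_j$ is convex. Hence
\[
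\EE_{s+1}-\EE_s+\max_j|c_{j,s+1}-c_{j,s}|
\ge\sum_k\pi_{k,s}\nabla K_k(y_s)\cdot(y_{s+1}-y_s).
\]
By~\eqref{eq:increment}, the right side is
$\gamma\sum_{k,j}\pi_{k,s}\pi_{j,s}J_{kj}+\O(\gamma\vartheta^4)$. The double
sum vanishes by~\eqref{eq:skew}. The stage has at most $3u^3/(\gamma E^2)$
steps, so the errors sum to $\O(\vartheta^4u^3/E^2)=\O(E^2/u)$. This proves
(c).
\end{proof}

\begin{proposition}[Logarithmic clock]\label{prop:clock}
There are $y_0$ and $C_0$, depending only on $r,\zeta,m$, with the following
property. For every relay run from $y_0$, there are positive numbers
$(s_n)_{n\in\mathbb Z}$ with
\[
|\log(s_{n+1}/s_n)-h|\le\zeta h\quad(n\in\mathbb Z),\qquad
\gamma s_0\le C_0,
\]
such that, for $n\ge0$, the number $t_n=s_n-s_0$ is an integer and
\[
\ev{I_{n-1}+I_n+I_{n+1}}_{\sigma_t}\ge1-\zeta\qquad(t_n\le t<t_{n+1}).
\]
\end{proposition}

\begin{proof}
Let $E_0=E_*+3+2\log m+C/(1-r^{-1/2})$ and $u_0=E_0^2$. Choose $y_0$ so that
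$t_0=0$ is a checkpoint for block $0$ with these scales. Suppose that $n$
applications of Lemma~\ref{lem:stage} have produced checkpoints
$t_0,\dots,t_n$ with scales $u_k,E_k$. By part (a), each stage multiplies
$E^2/u$ by at most $e^{3\nu}/r\le r^{-1/2}$. Hence $E_k^2/u_k\le r^{-k/2}$ for
$k\le n$. Since $|\EE_{t_k}-E_k|\le1+\log m$, summing part (c) gives
\[
E_n\ge E_0-2(1+\log m)-1-C\sum_{k<n}r^{-k/2}\ge E_*.
\]
The lemma therefore applies again, and the checkpoints continue forever.

Let $\ell_n=t_{n+1}-t_n$ for $n\ge0$. Part (a) gives
$|\log(\ell_{n+1}/\ell_n)-h|\le7\nu\le\zeta h$ and $\gamma\ell_0\le3E_0^4$.
Put $\ell_n=\ell_0e^{nh}$ for $n<0$, and $s_n=\sum_{k<n}\ell_k$. The bounds on
consecutive ratios pass to these sums. We may take $C_0=3E_0^4/(e^h-1)$, and
part (b) gives the last assertion.
\end{proof}

\subsubsection{Payoffs of the observers}

For a relay run from $y_0$, put $D_k(t)=\sum_jg_{j-k}\ev{I_j}_{\sigma_t}$.

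\begin{lemma}[Reading the clock]\label{lem:observer}
Every relay run from $y_0$ has the following properties.
\begin{enumerate}
\item[(a)] For all $k$ and $T$, we have
$\gamma\sum_{t=0}^{T-1}(D_k(t)-\delta)\le C_0-\delta\gamma T/2$.
\item[(b)] Fix an integer $t_*\ge0$. For every sufficiently large $T$, there
is a $k$ such that $D_k(t-t_*)\ge-\Gamma'(t/T)-\delta/2$ for all
$aT\le t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t\ge0$ and $s\in[s_0+t,s_0+t+1)$. Take $i\ge0$ with $t_i\le t<t_{i+1}$,
so that $s_i\le s<s_{i+1}$. For $n\in\mathbb Z$ and $l=i-n$,
Proposition~\ref{prop:clock} gives
\[
|\log(s/s_n)-lh|\le\zeta|l|h+2h.
\]
Call $n$ \emph{near} if $|l|h\le2L+2$. If $n$ is not near, then
$|\log(s/s_n)|>L$, and $\chi$ vanishes at $\log(s/s_n)$, $lh$, and $(l\pm1)h$.
Since $mh>4L+4$, at most one $n\equiv k\pmod m$ is near.
Applying~\eqref{eq:modulus} to this index shows that, for
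$j\in\{i-1,i,i+1\}$, the number $g_{j-k}$ is within $\delta/8$ of
$\sum_{n\equiv k}\chi(\log(s/s_n))\in[-1,1]$. The other blocks contribute an
error of at most $2\zeta\le\delta/8$. Thus
\begin{equation}
\Big|D_k(t)+\sum_{n\equiv k}\Gamma'(s/s_n)\Big|\le\frac\delta4.
\label{eq:read}
\end{equation}

Integrating over $s\in[s_0,s_0+T)$ gives
\[
\sum_{t=0}^{T-1}D_k(t)\le\frac{\delta T}4
+\sum_{n\equiv k}s_n\Big[\Gamma\Big(\frac{s_0}{s_n}\Big)
-\Gamma\Big(\frac{s_0+T}{s_n}\Big)\Big]\le\frac{\delta T}4+s_0.
\]
Here we used $0\le\Gamma(x)\le x$, and the fact that at most one of the terms
$\Gamma(s_0/s_n)$ is nonzero. This proves (a).

For (b), choose $n$ with $s_n\le T<s_{n+1}$, and let $k\equiv n$. For
$aT\le t\le T$, put $s=s_0+t-t_*$. If $T$ is large, then
$|\log(s/s_n)-\log(t/T)|\le3h$ for all these $t$. In particular,
$|\log(s/s_n)|\le L$, so $n$ is the near index in~\eqref{eq:read} at time
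$t-t_*$. Equations~\eqref{eq:read} and~\eqref{eq:modulus} prove (b).
\end{proof}

\subsubsection{From the maximally mixed state to a constant gap}

\begin{proposition}[A profitable deviation at every horizon]
\label{prop:deviation}
Let $d$ be sufficiently large and put $c=\xi^2/2$. For every
$\eta\in(0,\bar\eta]$, OMMWU on~\eqref{eq:clock-game} has the following
property. For every sufficiently large $T$, there is a $k$ such that
\[
f(\rho_t,O_k)\ge c\big(-\Gamma'(t/T)-2\delta\big)\quad(aT\le t\le T),
\qquad f(\rho_t,O_k)\ge-2c\quad(t\ge0).
\]
\end{proposition}

\begin{proof}
Write $\kappa=\eta/2$, $\gamma=\xi^2\kappa$, and
$\ev{\cdot}_t=\ev{\cdot}_{\rho_t}$. In Steps~1--3, asymptotic notation refers
to $d\to\infty$, and is uniform in $t$ and in $\eta\le\bar\eta$. We may assume
that $\gamma\le1$ and $\xi M\le1$. After subtracting $\ev\Pi_\rho I$, which
does not affect the iterates, the matrix $2B(\rho)$ is block diagonal, with
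components
\begin{equation}
\begin{aligned}
&-1-\xi\ev{H(y_0)-MO}_\rho&&\text{on }\Pi,\\
&-\xi M\ev\Pi_\rho+\xi^2\textstyle\sum_j(g_{j-k}-\delta)\ev{I_j}_\rho
&&\text{on }O_k,\\
&\xi\ev\Pi_\rho H(y_0)+\xi^2B_{\rm rel}(\rho)
-\xi^2\textstyle\sum_{k,j}(g_{j-k}-\delta)\ev{O_k}_\rho I_j
&&\text{on the relay.}
\end{aligned}
\label{eq:components}
\end{equation}
We form the scores~\eqref{eq:score} from these components. Outside $\Pi$, the
last term on the right of~\eqref{eq:score} is $\O(\xi)$.

\paragraph{Step 1: Load the initial score.}
The score at time $t$ is $-\kappa t(1+\O(\xi))$ on $\Pi$. On the complement,
which has dimension $3m$, it has norm $\O(\xi\kappa t)$. Since $N=e^{1/\xi}$,
\[
\frac{\ev\Pi_t}{1-\ev\Pi_t}
=\frac1{3m}\exp\Big(\frac{1-\xi\kappa t(1+\O(\xi))}\xi\Big).
\]
Thus $\ev\Pi_t=1-o(1)$ if $\xi\kappa t\le1-\sqrt\xi$, and
$\ev\Pi_t\le e^{-(\xi\kappa t-1)/(2\xi)}$ if $\xi\kappa t\ge1+\sqrt\xi$.
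Put $t_*=\lceil2/(\xi\kappa)\rceil$. Summing these bounds gives
\begin{equation}
\xi\kappa\sum_{s=0}^{t-1}\ev\Pi_s=1+o(1)\quad(t\ge t_*),\qquad
\gamma\sum_{s=0}^\infty\ev\Pi_s=o(1),\qquad\gamma t_*=o(1).
\label{eq:load}
\end{equation}

\paragraph{Step 2: Isolate the relay.}
Let $\sigma_t$ be the normalized restriction of $\rho_{t_*+t}$ to the relay.
Define $y_t$ from $y_0$ by the second equation in~\eqref{eq:relay}, and set
\[
W_t=\gamma\sum_{s=0}^{t-1}\ev O_{t_*+s}.
\]
The restriction has trace $1-\ev{\Pi+O}_{t_*+t}$. The coefficients of
$B_{\rm rel}(\sigma_t)$ and the numbers $g_j-\delta$ have absolute value at
most $2$. By~\eqref{eq:components} and~\eqref{eq:load}, the relay score at
time $t_*+t$ is therefore $H(y_t)+\Xi_t$, where $\Xi_t$ is a combination of
the $I_j,X_j,Q_j$ with coefficients bounded by $2W_t+o(1)$. Its
$I_j$-coefficients satisfy
\[
c_{j,s+1}-c_{j,s}=-\gamma\sum_k(g_{j-k}-\delta)
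\big(2\ev{O_k}_{t_*+s}-\ev{O_k}_{t_*+s-1}\big),
\]
so $\sum_{s<t}\max_j|c_{j,s+1}-c_{j,s}|\le6W_t+2\gamma$. In the same way, the
score of observer $k$ at time $t_*+t$ is at most
\begin{equation}
-M+\gamma\sum_{s=0}^{t-1}(D_k(s)-\delta)+2W_t+o(1).
\label{eq:observer-score}
\end{equation}

\paragraph{Step 3: Bound the observers' influence.}
Fix $d$ so that $2\gamma$ and the $o(1)$ terms in Step~2 are at most $1/7$.
We show by induction that $W_t\le1/7$. This holds for $t=0$. If it holds for
$t$, then $\sigma_0,\dots,\sigma_t$ is the beginning of a relay run from
$y_0$, namely the run that keeps $\Xi$ constant after time $t$.
Lemma~\ref{lem:observer}(a) and~\eqref{eq:observer-score} bound each observer
score at time $t_*+s$, for $s\le t$, by $1+C_0-M-\delta\gamma s/2$. The relay
score has a diagonal entry $c_{0,s}\ge-1$, so the normalizing trace is at
least $e^{-1}$. Hence
\begin{equation}
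\ev O_{t_*+s}\le me^{2+C_0-M-\delta\gamma s/2}
=\frac\delta{28}e^{-\delta\gamma s/2}\qquad(s\le t).
\label{eq:observer-weight}
\end{equation}
Since $\gamma/(1-e^{-\delta\gamma/2})\le4/\delta$, this gives
$W_{t+1}\le1/7$. The whole sequence $(\sigma_t)$ is thus a relay run, and
\eqref{eq:observer-weight} holds for all $s$.

\paragraph{Step 4: Evaluate the deviation.}
By~\eqref{eq:clock-game},
\[
f(\rho_t,O_k)=\tfrac12(1-\xi M)\ev\Pi_t+c\sum_j(g_{j-k}-\delta)\ev{I_j}_t.
\]
The first term is nonnegative, so $f(\rho_t,O_k)\ge-2c$. For $t\ge t_*$, the
sum equals $(1-\ev{\Pi+O}_t)(D_k(t-t_*)-\delta)$. By Step~1
and~\eqref{eq:observer-weight}, $\ev{\Pi+O}_t\to0$ as $t\to\infty$.
Lemma~\ref{lem:observer}(b) completes the proof.
\end{proof}

It remains to choose $\Gamma$. We use the bound
$G(\alpha,\beta)\ge f(\alpha,O_k)$, which follows from~\eqref{eq:gap}.

\begin{theorem}[Constant gap on every suffix]\label{thm:window}
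For every $a\in(0,1)$ and $\bar\eta>0$, there are a finite-dimensional game
and a constant $c_1>0$ such that OMMWU with any $\eta\in(0,\bar\eta]$
satisfies
\[
\liminf_{T\to\infty}\ \min_{\Psi\in\CC(aT,T)}G(\Psi)\ge c_1
\qquad\text{and}\qquad
\inf_{T\ge0}\ \min_{\Psi\in\CC(aT,T)}G(\Psi)>0.
\]
In particular, $\inf_{t\ge0}G(\Psi_t)>0$.
\end{theorem}

\begin{proof}
Choose a nonnegative $\Gamma\in C_c^1((0,\infty))$ that equals $2-x$ on
$[a,1]$, and rescale it so that $|\Gamma'|\le1$. Then $-\Gamma'$ equals a
constant $q\in(0,1]$ on $[a,1]$. Take $\delta=q/4$. By
Proposition~\ref{prop:deviation} and linearity of $f$, we have $G\ge cq/2$ on
$\CC(aT,T)$ for all large $T$.

The finitely many remaining sets $\CC(aT,T)$ are compact and consist of
positive definite pairs, so it suffices to show that such pairs have positive
gap. If $\rho\succ0$ and $\lambda_{\max}(B(\rho))=0$, then
$\Tr[\rho B(\rho)]=0$ forces $B(\rho)=0$. For large $d$ this is impossible,
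because the first two components in~\eqref{eq:components} differ by
$1+\O(\xi)$.
\end{proof}

\begin{theorem}[Worst-case rate of every profile]\label{thm:profile}
Let $\mu$ be a profile.
\begin{enumerate}
\item[(a)] Suppose that $\mu$ does not have a nonincreasing density on
$(0,1]$. For every $\bar\eta>0$, there are a finite-dimensional game and a
constant $c_2>0$ such that, for every $\eta\in(0,\bar\eta]$ and all weights
with profile $\mu$, OMMWU satisfies
\[
\liminf_{T\to\infty}G\Big(\sum_{t=0}^Tw_{T,t}\Psi_t\Big)\ge c_2.
\]
\item[(b)] Suppose that $\mu$ has a nonincreasing density, and let
$\eta\le1/3$. Then $G(\Psi_T^\mu)\le(2d\log2)\,\mu((0,1/T])/\eta$ in every
game, and a fixed game has $G(\Psi_T^\mu)=\Theta(\mu((0,1/T]))$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), extend $\mu$ by zero to $(0,\infty)$. Suppose that
$\int\Gamma'\,d\mu\ge0$ for every nonnegative
$\Gamma\in C_c^\infty((0,\infty))$. Then the distributional derivative of
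$\mu$ is nonpositive, so $\mu$ has a nonincreasing density, contrary to
assumption. Some such $\Gamma$, rescaled so that $|\Gamma'|\le1$, therefore
has $q=-\int\Gamma'\,d\mu>0$. Take $\delta=q/8$ and $a\in(0,1)$ with
$\mu((0,a])\le\delta$. For large $T$, Proposition~\ref{prop:deviation} gives
\[
\frac1c\,G\Big(\sum_tw_{T,t}\Psi_t\Big)
\ge-\sum_tw_{T,t}\Gamma'(t/T)-2\delta-3\sum_{t<aT}w_{T,t},
\]
where $\Gamma'(0)=0$. By weak convergence, the limit inferior of the right
side is at least $q-5\delta>0$.

For (b), the weights of $\Psi_T^\mu$ are nonincreasing, so the upper bound is
Proposition~\ref{prop:upper}. For the lower bound, we use the game
$U=\operatorname{diag}(-\frac12,-1,1,0)$. By~\cite[Lemma~3.1]{SVX26}, its gap
is the affine function $\frac32\ev Q_\alpha+\frac12\ev Q_\beta$. Hence
$G(\Psi_T^\mu)\ge\mu((0,1/T])\,G(\Psi_1)$, and $G(\Psi_1)>0$ because $\Psi_1$
is positive definite.
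\end{proof}

\begin{remark}[Scope of the result]
The games in Theorems~\ref{thm:window} and~\ref{thm:profile}(a) depend on
$\bar\eta$ and on $a$ or $\mu$. Their dimensions are large and their gap
constants are small, and we have optimized neither. Uniqueness of the
equilibrium cannot be added to Theorem~\ref{thm:window}. Indeed, under
uniqueness and for $\eta\le1/3$, Proposition~\ref{prop:upper} makes the
uniform averages converge to the equilibrium, and then the uniform averages
over $[aT,T]$ converge to it as well.
\end{remark}

\section{Conclusion and Discussion}

Uniform averaging is optimal for OMMWU on fixed quantum games in two senses.
No convex combination of iterates improves its worst-case bound
$\O(d/(\eta T))$ by more than an absolute constant. Moreover, every weight
profile that is not nonincreasing fails to converge on some finite-dimensional
game. Both results rest on the ability of a qubit to approach a pure state
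while keeping a fixed relative entropy from it.

Our results concern a single run with a constant step size. They do not cover
restarts, varying step sizes, or outputs outside the convex hull of the
iterates. We also leave open the smallest dimension in which linear or suffix
averaging fails, and the worst-case rates of these rules when the equilibrium
is unique.

\end{document}
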